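\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{booktabs}
\allowdisplaybreaks
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\Poff}{P_{\rm off}}
\newcommand{\q}{\mathbf q}
\newcommand{\w}{\mathbf w}
\newcommand{\C}{\mathcal C}

\begin{document}
\title{Globally Maximizing the Closed-Form Offloading Probability of Cache-enabled Heterogeneous Networks at Every User Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When helpers without users are switched off, content placement in a cache-enabled heterogeneous network (HetNet) controls the interference as well as the availability of files. Liu and Yang expressed the resulting successful offloading probability in closed form, using an independent-thinning approximation. They maximized it when the user-to-helper density ratio tends to zero or infinity. In between, the problem is not concave, and they optimized a lower bound. In this paper, we maximize their expression globally at every user density, for any popularity distribution and any integer cache size. We prove that every maximizer is ordered by popularity, fills the cache and, except for the last cached file, follows a quartic generalization of the square-root law. For $N_f$ files and rational data, this yields a $(1-\epsilon)$-optimal placement in time $N_f^2$ times a polynomial in the word length and $\log(1/\epsilon)$. The same task can be NP-hard if helper activity is not concave in the load. For Zipf skew $0\le\delta<1$, cache size $N_c$, and fixed density ratio and link parameters, the largest gain over the lower-bound policy, as the macro density varies, is of exact order $(N_f/N_c)^{(1-\delta)^2/(2-\delta)}$.
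\end{abstract}

\section{Introduction}
Helpers, which are small base stations (BSs) with storage in place of a backhaul link, can take over part of the traffic of a macro network \cite{femto}. In a dense heterogeneous network (HetNet), many helpers have nobody to serve and can remain silent.

Silent helpers change the cost of caching a file. Besides occupying memory, the file draws users to the helper tier. These users wake up helpers, which then interfere with the delivery of all other files. A popular file causes more of this interference than an unpopular one, so it is not even evident that files should be cached in order of popularity.

In \cite{BG}, independent probabilistic placement was introduced for maximizing the hit probability. In \cite{Cui} and \cite{Wen}, caching probabilities affine in the square root of the popularity were shown to be optimal for networks whose BSs all transmit. In \cite{DTX}, BSs are silenced at random, with a probability that does not depend on the placement. In \cite{Chen}, a single tier of on--off small cells, each storing one group of files, was optimized after simplifying the activity probability for light load.

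The closest work is that of Liu and Yang \cite{LY16}, who derived the successful offloading probability of a two-tier HetNet in which helper activity depends on the placement. They found the optimal placement when the user-to-helper density ratio tends to infinity \cite[Prop.~2]{LY16} or to zero. For other ratios they gave a local optimum and the maximizer of a lower bound. Their journal paper \cite{LY17} takes the same route for a rate-based criterion. To our knowledge, neither the global optimum at finite density nor the loss of the lower-bound policy has been determined.

In this paper, we solve the optimization problem of \cite{LY16} at every density. All results concern the closed-form objective of that paper, and inherit its modeling approximations. The advances over earlier work are the following.
\begin{itemize}
\item We give the form of every global maximizer, for any popularity distribution, any integer cache size, and any smooth, increasing and concave activity law. The two solutions in \cite{LY16} are its limiting cases.
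\item For the activity law of \cite{LY16}, we compute the global optimum to any precision in polynomial time, with polylogarithmic dependence on the inverse error. For a non-concave activity law this can be NP-hard.
\item For Zipf skew below one, with the density ratio and link parameters fixed, we find the exact order of the worst-case loss of the lower-bound policy. It is a positive power of the ratio of catalog size to cache size.
\end{itemize}

\section{System Model}
The model is that of \cite{LY16}. Macro BSs (MBSs), helpers and users form independent homogeneous Poisson point processes with densities $\lambda_1$, $\lambda_2$ and $\lambda_u$, and we write $\rho\triangleq\lambda_u/\lambda_2$. Tier $k$ has transmit power $P_k$ and association bias $B_k>0$. An MBS has $M_1$ antennas, can access all files, and always serves $M_1$ users by zero-forcing. A helper has one antenna and transmits only if it has a user. Fading is Rayleigh, the path-loss exponent is $\alpha>2$, and noise is neglected.

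There are $N_f$ files of equal size, with request probabilities $p_1\ge\dots\ge p_{N_f}>0$. Let $H_m\triangleq p_1+\dots+p_m$. The Zipf law $p_f\propto f^{-\delta}$ is assumed only where stated. A helper holds at most $N_c$ files, where $N_c$ is an integer and $1\le N_c<N_f$. Helpers fill their caches independently of one another, storing file $f$ with probability $q_f$.

Among the BSs that have its file, a user selects the one with the largest biased mean received power. It selects a helper with probability
\begin{equation}
A(\q)=\sum_{f=1}^{N_f}\frac{p_fq_f}{b+q_f},\qquad
b\triangleq\frac{\lambda_1}{\lambda_2}\Big(\frac{P_1B_1}{P_2B_2}\Big)^{2/\alpha},
\end{equation}
which we call the \emph{load}. The active helpers are approximated by an independent thinning with probability $\phi(A(\q))$, where
\begin{equation}
\phi(A)=1-(1+\rho A/3.5)^{-3.5}. \label{eq:phi}
\end{equation}
Offloading succeeds if the user selects a helper and its signal-to-interference ratio exceeds $\gamma_0>0$. By \cite[Prop.~1]{LY16}, under this approximation the probability of success is
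\begin{align}
\Poff(\q)&=\sum_{f=1}^{N_f}\frac{p_fq_f}{D\big(q_f,\phi(A(\q))\big)}, \label{eq:Poff}\\
D(x,a)&\triangleq\C_1+x+a(\C_2+\C_3x). \nonumber
\end{align}
In integral form, the constants are
\begin{align*}
\C_1&=b+b\int_1^\infty\Big[1-\Big(1+\frac{\gamma_0B_2}{M_1B_1t^{\alpha/2}}\Big)^{-M_1}\Big]dt,\\
\C_2&=\int_0^\infty\frac{\gamma_0\,dt}{\gamma_0+t^{\alpha/2}},\qquad
\C_3=-\int_0^1\frac{\gamma_0\,dt}{\gamma_0+t^{\alpha/2}}.
\end{align*}
Hence
\begin{equation}
\C_1>b>0,\quad -1<\C_3<0,\quad Z\triangleq\C_2+\C_3>0. \label{eq:const}
\end{equation}

We call $\phi:[0,1]\to[0,1]$ a \emph{concave activity law} if it is twice continuously differentiable with $\phi'>0$ and $\phi''\le0$. The function \eqref{eq:phi} is such a law for every $0<\rho<\infty$.

\section{Optimal Caching Policy}
This section describes the global maximizers of \eqref{eq:Poff}, shows how to compute the optimum, and compares it with the lower-bound policy. The problem posed in \cite{LY16} is
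\begin{align*}
\text{\em Problem 1:}\quad\max_{\q}~&\Poff(\q)\\
\text{s.t.}~&\sum_{f=1}^{N_f}q_f\le N_c,\quad \q\in[0,1]^{N_f}.
\end{align*}
Its value is denoted by $\Poff^*$. The \emph{popular policy} has $q_f=1$ for $f\le N_c$ and $q_f=0$ otherwise. Its load is $A_0\triangleq H_{N_c}/(1+b)$.

\subsubsection{Form of the Optimum}
For a placement $\q$ with load $A$ and activity $a=\phi(A)$, define
\begin{equation}
\begin{aligned}
v&\triangleq1+\C_3a,\qquad c\triangleq(\C_1+\C_2a)/v,\\
\mu&\triangleq\phi'(A)\sum_f\frac{p_fq_f(\C_2+\C_3q_f)}{v(c+q_f)^2}.
\end{aligned}\label{eq:cmu}
\end{equation}
Then $D(x,a)=v(c+x)$ and $c>b$. The quantity $\mu/v$ is the offloading probability lost to interference per unit of additional load. For $0\le\zeta<1$, let
\begin{equation}
\Psi_\zeta(r)\triangleq(1-r)^2\big(1-\zeta^3/r^2\big).
\end{equation}
Since $\Psi_\zeta'(r)=-2(1-r)(1-\zeta^3/r^3)$, this function increases on $(0,\zeta]$ and decreases from $(1-\zeta)^3$ to $0$ on $[\zeta,1]$. Let $R_\zeta$ be the inverse of the decreasing branch. Thus $R_\zeta(y)$ is a root of a quartic equation, and can be found by bisection.

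\begin{proposition}\label{p:form}
Let $\phi$ be a concave activity law, and let $\q^*$ be any global maximizer of Problem~1. Index equally popular files in non-increasing order of $q_f^*$. Evaluate $c$ and $\mu$ at $\q^*$, and put $\zeta=(\mu b/c)^{1/3}$. Then $0<\mu<1/4$ and $q_1^*\ge\dots\ge q_{N_f}^*$. If $K$ is the last index with $q_K^*>0$, there is $\nu\in(0,p_K(1-\zeta)^3]$ such that
\begin{equation}
q_f^*=\begin{cases}
\min\Big\{1,\dfrac{c-b}{1-R_\zeta(\nu/p_f)}-c\Big\},&f<K,\\[2mm]
N_c-\sum_{i<K}q_i^*,&f=K,\\
0,&f>K.
\end{cases}\label{eq:opt}
\end{equation}
Moreover,
\begin{equation}
q_K^*\ge(\mu c-b)/(1-\mu). \label{eq:cut}
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The main difficulty is the ordering, because exchanging two files changes the load. We prove it by showing that nothing would be gained even if the helper tier could turn away a fraction of the requests for each file.

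For the law \eqref{eq:phi}, Appendix~A gives $\mu\le\phi'(A_0)\C_2/\C_1$, so $\zeta\to0$ both as $\rho\to0$ and as $\rho\to\infty$. Since $R_0(y)=1-\sqrt y$, the first line of \eqref{eq:opt} then becomes the square-root law of \cite{LY16}. At finite density, \eqref{eq:cut} produces an effect that the square-root law does not have.

\begin{corollary}\label{c:cut}
Let $\phi$ be given by \eqref{eq:phi}, and fix all parameters except $\lambda_1$ and the popularity distribution. There are $b_0,q_{\min}>0$ such that, for $b\le b_0$ and every popularity distribution, no optimal caching probability lies in $(0,q_{\min})$.
\end{corollary}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

When MBSs are sparse, a rarely cached file attracts users to distant helpers, which transmit but seldom succeed. It is better to drop such a file altogether.

\begin{corollary}\label{c:pop}
Let $\phi$ be a concave activity law, and let $c_0$ be the value of $c$ at the popular policy. If $\sqrt{p_{N_c}/p_{N_c+1}}\ge1+1/c_0$, the popular policy is the unique global maximizer.
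\end{corollary}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

We have $c_0\ge\C_2\phi(A_0)\to\infty$ as $\gamma_0\to\infty$. Hence, if $p_{N_c}>p_{N_c+1}$, the popular policy is exactly optimal above a finite threshold at every user density. The corresponding statement \cite[Cor.~2]{LY16} requires limits in both the threshold and the density.

\subsubsection{Computing the Optimum}
Condition \eqref{eq:opt} is necessary for optimality, and we do not claim that it is sufficient. It does reduce Problem~1 to a search over a fixed number of scalars, which can be carried out globally.

\begin{proposition}\label{p:alg}
Let $\phi$ be given by \eqref{eq:phi}. Suppose that $p_f$, $b$, $\C_1$, $\C_2$, $\C_3$ and $\rho>0$ are rational, with numerators and denominators of at most $L$ bits, and satisfy \eqref{eq:const}. Let $N_f\le2^L$ and $\epsilon\ge2^{-L}$. A deterministic algorithm finds a feasible $\q$ with
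\[
\Poff(\q)\ge(1-\epsilon)\Poff^*
\]
in $N_f^2L^{O(1)}$ bit operations.
\end{proposition}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

The algorithm calls a decision procedure for polynomial inequalities, and we have not optimized the exponent of $L$. The next result shows that tractability does not follow merely from the files being coupled through a single load.

\begin{proposition}\label{p:hard}
There are fixed constants satisfying \eqref{eq:const}, and a fixed non-decreasing, piecewise linear, non-concave $\phi$, for which the task in Proposition~\ref{p:alg} is NP-hard.
\end{proposition}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\subsubsection{Gain over the Lower-Bound Policy}
Let $\bar a$ be the largest activity over all feasible placements. The policy $\underline\q$ proposed in \cite{LY16} maximizes $\sum_fp_fq_f/D(q_f,\bar a)$. It has the form
\begin{equation}
\underline q_f=\big[\beta\sqrt{p_f}-\bar c\,\big]_0^1,\qquad
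\bar c=\frac{\C_1+\C_2\bar a}{1+\C_3\bar a}, \label{eq:lb}
\end{equation}
where $[\cdot]_0^1$ denotes clipping to $[0,1]$ and $\beta$ is chosen to fill the cache.

\begin{proposition}\label{p:gap}
Let $\phi$ be given by \eqref{eq:phi}, let the popularity be Zipf with $0\le\delta<1$, and put $n=N_f/N_c$. If $b\le1/n$, then
\begin{equation}
\Poff^*=\Theta\big(n^{-\frac{1-\delta}{2-\delta}}\big),\qquad
\Poff(\underline\q)=\Theta\big(n^{-(1-\delta)}\big). \label{eq:rates}
\end{equation}
Furthermore, as $b$ is varied through $\lambda_1$,
\begin{equation}
\sup_{b>0}\frac{\Poff^*}{\Poff(\underline\q)}=\Theta\Big(n^{\frac{(1-\delta)^2}{2-\delta}}\Big). \label{eq:gap}
\end{equation}
The implied constants depend only on $\delta$, $\rho$, $\gamma_0$, $\alpha$, $M_1$ and $B_1/B_2$.
\end{proposition}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

With a sparse macro tier, global optimization therefore improves the scaling exponent of the offloading probability. For $\delta=1/2$, the decay changes from $n^{-1/2}$ to $n^{-1/3}$.

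It was shown in \cite[Cor.~3]{LY16} that $\underline\q$ becomes more skewed as $\rho$ grows. The true optimum need not follow this trend. Take $\delta=0$, $b\le1/n$ and $n$ large. Uniform caching is optimal in both limits $\rho\to0$ and $\rho\to\infty$. At $\rho=1$ it coincides with $\underline\q$, and it is not optimal by \eqref{eq:rates}.

\section{Numerical Results}
We illustrate Proposition~\ref{p:gap} with an example that can be checked by substitution into \eqref{eq:Poff}. It involves neither a network simulation nor a run of the algorithm. Let $\alpha=4$, $\gamma_0=0$~dB, $M_1=1$ and $B_1=B_2$, so that $\C_1=(1+\pi/4)b$, $\C_2=\pi/2$ and $\C_3=-\pi/4$. Take $b=10^{-3}$, $\rho=1$, $\delta=0$, $N_f=1000$ and $N_c=10$.

\begin{table}[!htb]
\centering
\caption{Caching $m$ files, each with probability $N_c/m$}\label{tab}
\begin{tabular}{lccccc}
\toprule
$m$&10&40&80&250&1000\\
\midrule
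Activity&0.010&0.039&0.075&0.210&0.554\\
$\Poff$&0.0099&0.0328&0.0420&0.0274&0.0114\\
\bottomrule
\end{tabular}
\end{table}

In Table~\ref{tab}, $m=10$ is the popular policy and $m=1000$ is the lower-bound policy. Caching $80$ files keeps more than $90\%$ of the helpers idle, and beats both policies by a factor above $3.6$. The setting is deliberately extreme. For the denser macro tier simulated in \cite{LY16}, the lower-bound policy was reported to be close to a local optimum, and our results do not contradict that observation.

\section{Conclusion}
We determined the form of the global maximizers of the closed-form offloading probability of \cite{LY16} at every user density, and showed that the optimum can be computed to any precision in polynomial time. When MBSs are sparse, the optimal policy stores no file with a very small probability. For Zipf skew below one, it can exceed the lower-bound policy by a power of $N_f/N_c$. Whether the same structure holds without the thinning approximation, or for the rate-based criterion of \cite{LY17}, is not settled here.

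\appendices
\section{Proof of Proposition \ref{p:form}}
\emph{Notation.} We allow the popularity vector $\mathbf p$ to be replaced by any vector in the compact convex set
\[
\mathcal W=\Big\{\w\ge\mathbf 0:\ \sum_{f\in S}w_f\le H_{|S|}\ \text{for all } S\Big\}.
\]
This set is invariant under permutations and contains every $\w$ with $\mathbf 0\le\w\le\mathbf p$. Let $F(\w,\q)$ be \eqref{eq:Poff} with $\w$ in place of $\mathbf p$, including in the load.

Fix a point $(\w,\q)$ with load $A>0$. Define $a,v,c,\mu$ by \eqref{eq:cmu} with weights $\w$, and for $x\in[0,1]$ put
\begin{gather*}
\ell(x)=\frac{x}{b+x},\qquad r(x)=\frac{b+x}{c+x},\\
\theta(x)=\frac{A\phi'(A)(\C_2+\C_3x)}{v(c+x)},\quad h(x)=\ell(x)\big(r(x)-\mu\big).
\end{gather*}
A subscript $f$ denotes evaluation at $q_f$. The numbers $\pi_f=w_f\ell_f/A$ sum to one, and $\mu=\sum_f\pi_fr_f\theta_f$. Differentiation gives
\begin{equation}
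v\,\partial F/\partial w_f=h_f,\qquad v\,\partial F/\partial q_f=w_fh'_f. \label{eq:grad}
\end{equation}
The function $r$ is strictly increasing and concave, with
\begin{equation}
1-r=(c+x)r',\qquad r''=-2r'/(c+x). \label{eq:r}
\end{equation}
Hence, if $x>0$ and $h(x)\ge0$, then $h'>0$ on $[x,1]$.

Both $r$ and $\theta$ are affine in $1/(c+x)$, and $\theta$ is decreasing. Thus $\theta=\eta_0-\eta r$ for constants $\eta_0$ and $\eta>0$. Concavity gives $A\phi'(A)\le a$, and $a\C_2/v=c-\C_1/v<c-b$. Therefore
\begin{equation}
0<\theta<1-r,\quad 0<\mu<\tfrac14,\quad \mu<\max_{f:\pi_f>0}r_f. \label{eq:theta}
\end{equation}

Since $r\le r(1)$, we also have
\begin{equation}
F=\frac1v\sum_fw_f\ell_fr_f\le E(A)\triangleq\frac{(1+b)A}{\C_1+1+Z\phi(A)}. \label{eq:env}
\end{equation}
The function $E$ is strictly increasing because $A\phi'\le\phi$, and the popular policy attains $E(A_0)$. So every maximizer of Problem~1 satisfies
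\begin{equation}
A\ge A_0, \label{eq:A0}
\end{equation}
and consequently $\mu\le\theta(0)\le\phi'(A_0)\C_2/\C_1$.

\begin{lemma}\label{l:relax}
Let $(\w,\q)$ maximize $F$ over $\w\in\mathcal W$ and feasible $\q$. Set $w_f=q_f=0$ whenever $w_fq_f=0$, and permute the pairs $(w_f,q_f)$ so that $q_1\ge\dots\ge q_K>q_{K+1}=0$, with the convention $q_{N_f+1}=0$. Then $h_f\ge0$ for all $f$, and $W_m\triangleq w_1+\dots+w_m$ equals $H_m$ whenever $q_m>q_{m+1}$.
\end{lemma}
\begin{IEEEproof}
The normalization preserves feasibility, $F$, $A$ and $\mu$.

\emph{Step 1: first-order conditions.} A positive weight can be decreased, so $h_f\ge0$ by \eqref{eq:grad}. It follows that $h_1\ge\dots\ge h_K\ge h_{K+1}=0$, and that $h_m>h_{m+1}$ if $m<K$ and $q_m>q_{m+1}$. The direction $\mathbf p-\w$ is feasible, so
\[
0\ge\sum_f(p_f-w_f)h_f=\sum_{m=1}^K(h_m-h_{m+1})(H_m-W_m).
\]
Every term on the right is nonnegative, and hence zero. This proves the lemma unless $h_K=0$ and $W_K<H_K$. We assume both and derive a contradiction.

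\emph{Step 2: reduction to two files.} Now $r_K=\mu$, so $q_K<q_1\le1$ by \eqref{eq:theta}. Since $h'_K>0$, the cache is full.

Call a maximal set of files with the same positive $q_f$ a block. The values $F$, $A$ and $\mu$ depend on $\w$ only through the block totals. We may therefore take $w_f=p_f$ in all blocks but the last, and $0<w_f<p_f$ in the last. If the last block had two or more files, we could also arrange $w_{K-1}\ne w_K$. Moving memory between these two files would then increase $F$, by \eqref{eq:grad}. So the last block is $\{K\}$.

Because $N_c$ is an integer, $q_K$ is not the only fractional entry. With $j=K$, $k=K-1$, $x=q_j$ and $y=q_k$, we thus have
\[
0<x<y<1,\qquad 0<w_j<p_j,\qquad r_j=\mu.
\]

\emph{Step 3: a second-order contradiction.} For small $(t,u)$, let $q_j(u)=x+u$ and $q_k(u)=y-u$, and adjust $w_j$ so that the load becomes $A(1+t)$. All other coordinates are unchanged, and the new point is feasible. File $f$ contributes $A(\pi_f(u)+t\mathbf 1_{f=j})$ to the load, where
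\[
\pi_k(u)=\pi_k\frac{\ell(y-u)}{\ell(y)},\qquad\pi_j(u)=\pi_j+\pi_k-\pi_k(u),
\]
and $\pi_f(u)=\pi_f$ otherwise. By concavity of $\phi$,
\[
D\big(z,\phi(A(1+t))\big)\le v(c+z)\big(1+t\theta(z)\big)
\]
for $z\in[0,1]$. So the new objective is at least $(A/v)\Phi(t,u)$, where
\[
\Phi(t,u)=\sum_{f\le K}\frac{(\pi_f(u)+t\mathbf 1_{f=j})\,r(q_f(u))}{1+t\,\theta(q_f(u))},
\]
with equality at the origin. Hence $\Phi$ has a local maximum there. All derivatives below are taken at the origin. Put
\begin{gather*}
\omega=\pi_k\ell'(y)/\ell(y)>0,\qquad d=c+x,\\
T=\pi_jr'_j+\pi_kr'_k,\qquad\bar r=\textstyle\sum_f\pi_fr_f.
\end{gather*}
Then $\pi_k'(0)=-\omega$ and $\pi_k''(0)=-2\omega/(b+y)$. From \eqref{eq:r} and \eqref{eq:theta},
\begin{equation}
\begin{gathered}
\theta_j\le d\,r'_j,\\
dT\le\pi_j(1-r_j)+\pi_k(1-r_k)\le1-\bar r.
\end{gathered}\label{eq:aux}
\end{equation}
The condition $\Phi_u=0$ reads
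\begin{equation}
\pi_jr'_j-\pi_kr'_k=\omega(r_k-r_j). \label{eq:stat}
\end{equation}

First, $r_k-r_j\le r'_j(y-x)\le r'_j(b+y)$, so
\begin{align}
\Phi_{uu}&=\pi_jr''_j+\pi_kr''_k+2\omega\Big(r'_j+r'_k-\frac{r_k-r_j}{b+y}\Big)\nonumber\\
&>-2T/d. \label{eq:uu}
\end{align}
Second, $r_j=\mu=\sum_f\pi_fr_f\theta_f$, and $0<\theta_f\le\theta_k$ for $f<K$. Thus
\begin{align}
\Phi_{tt}&=2\sum_f\pi_fr_f\theta_f^2-2r_j\theta_j\nonumber\\
&=-2\sum_{f<K}\pi_fr_f\theta_f(\theta_j-\theta_f)\ge-2\theta_k\,d\,r'_j\,\bar r. \label{eq:tt}
\end{align}
Third,
\[
\Phi_{tu}=r'_j-\big[\pi_j(r\theta)'_j-\pi_k(r\theta)'_k-\omega(r_k\theta_k-r_j\theta_j)\big].
\]
Substitute $r\theta=\eta_0r-\eta r^2$ in the bracket. By \eqref{eq:stat}, the terms in $\eta_0$ cancel, and the remainder is
\begin{multline*}
-\eta\big[2r_j\pi_jr'_j-2r_k\pi_kr'_k-(r_j+r_k)(\pi_jr'_j-\pi_kr'_k)\big]\\
=\eta(r_k-r_j)T=(\theta_j-\theta_k)T.
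\end{multline*}
With \eqref{eq:aux}, this gives
\begin{equation}
\Phi_{tu}\ge r'_j(1-dT)+\theta_kT\ge r'_j\bar r+\theta_kT. \label{eq:tu}
\end{equation}
At a local maximum, $\Phi_{tt}\le0$, $\Phi_{uu}\le0$ and $\Phi_{tu}^2\le\Phi_{tt}\Phi_{uu}$. But \eqref{eq:uu}--\eqref{eq:tu} then give
\[
\Phi_{tt}\Phi_{uu}<4(r'_j\bar r)(\theta_kT)\le(r'_j\bar r+\theta_kT)^2\le\Phi_{tu}^2,
\]
a contradiction.
\end{IEEEproof}

\emph{Ordering.} By Lemma~\ref{l:relax}, a normalized maximizer has the same block totals as $\mathbf p$, so $F(\w,\q)=\Poff(\q)$. Hence the maximum of $F$ is $\Poff^*$, and $(\mathbf p,\q^*)$ attains it. Apply the lemma to this pair. For each $x>0$, the set $S=\{f:q_f^*\ge x\}$ has total popularity $H_{|S|}$, so it consists of $|S|$ most popular files. This proves the ordering. The inequality $h_K\ge0$ is equivalent to \eqref{eq:cut}, and $h'_f>0$ for all $f\le K$.

\emph{Full cache.} If $\sum_fq_f^*<N_c$, then \eqref{eq:grad} forces $q_f^*=1$ for all $f\le K$. Then $K<N_c$ and $A<A_0$, contradicting \eqref{eq:A0}.

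\emph{The quartic law.} We have
\begin{equation}
h'(x)=\frac{c}{(c+x)^2}-\frac{\mu b}{(b+x)^2}=\frac{c\,\Psi_\zeta(r(x))}{(c-b)^2}. \label{eq:hp}
\end{equation}
Let $\nu=p_K\Psi_\zeta(r_K)\in(0,p_K(1-\zeta)^3]$. For $f\le K$,
\begin{equation}
p_f\Psi_\zeta(r_f)\ge\nu,\quad\text{with equality if }q_f^*<1. \label{eq:kkt}
\end{equation}
If $q_K^*<1$, this follows by moving memory between $f$ and $K$. If $q_K^*=1$, it follows from $p_f\ge p_K$.

The inverse of $r(\cdot)$ is $r\mapsto(c-b)/(1-r)-c$. If $q_f^*=1$, then \eqref{eq:kkt} gives $R_\zeta(\nu/p_f)\ge r(1)$, in agreement with \eqref{eq:opt}. If $f<K$ and $q_f^*<1$, it suffices to show that $r_f\ge\zeta$. We use an exchange argument familiar from allocation with S-shaped returns \cite{Ginsberg,AG}. Suppose $r_f<\zeta$. Since $r_K\le r_f$ and $\Psi_\zeta$ is strictly increasing below $\zeta$,
\[
\nu/p_K=\Psi_\zeta(r_K)\le\Psi_\zeta(r_f)=\nu/p_f\le\nu/p_K .
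\]
So $p_f=p_K$ and $q_f^*=q_K^*$, and $h''_K>0$ by \eqref{eq:hp}. Replace these two probabilities by $q_K^*\pm u$. The load changes by $O(u^2)$, and the objective changes by $p_Kh''_Ku^2/v+o(u^2)$. This is positive for small $u\ne0$, a contradiction.

\section{Proofs of Corollaries \ref{c:cut} and \ref{c:pop}}
For Corollary~\ref{c:cut}, let $b\le1$ and recall that $\C_1/b$ is fixed. At an optimum,
\[
\mu\ge\theta(1)\sum_f\pi_fr_f=\frac{\phi'(A)Z\,\Poff^*}{c+1}.
\]
Here $\phi'(A)\ge\phi'(1)$, and the popular policy gives $\Poff^*\ge N_c/(N_f(\C_1+1+Z))$. By \eqref{eq:A0}, $c\ge\C_2\phi(N_c/(2N_f))$. So $\mu c\ge2q_{\min}$ for some $q_{\min}>0$ independent of $b$ and $\mathbf p$. The claim follows from \eqref{eq:cut} with $b_0=\min\{1,q_{\min}\}$.

For Corollary~\ref{c:pop}, suppose that a maximizer differs from the popular policy. By Proposition~\ref{p:form}, $0<q^*_{N_c+1}\le q^*_{N_c}<1$. By \eqref{eq:kkt}, the quantity $p_f(c+q_f^*)^{-2}(1-\zeta^3/r_f^2)$ has the same positive value for these two files. Its last factor increases with $q_f^*$, so
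\[
\sqrt{\frac{p_{N_c}}{p_{N_c+1}}}\le\frac{c+q^*_{N_c}}{c+q^*_{N_c+1}}<1+\frac1c .
\]
Since $c$ increases with the load, \eqref{eq:A0} gives $c\ge c_0$. This contradicts the hypothesis.

\section{Proof of Proposition \ref{p:alg}}
We cover the parameters of \eqref{eq:opt} by boxes on which all sums over files are close to polynomials of low degree. The use of logarithmically many analytic charts follows an idea of Yomdin \cite{Yomdin}, and the version needed here is proved below.

We also use the following result \cite{Renegar}. For a fixed number of variables, the solvability over $\mathbb R$ of a system of polynomial equations and inequalities with integer coefficients can be decided in time polynomial in their number, their degree and the bit length of the coefficients.

\begin{lemma}\label{l:chart}
Let $X(\zeta,s)=R_\zeta\big((1-\zeta)^3/(1+s)\big)$. There is an absolute rational constant $\kappa\in(0,1/4]$ such that, for all $0<\zeta_0\le2/3$ and $s_0>0$, $X$ extends holomorphically to $|\zeta-\zeta_0|\le\kappa\zeta_0$, $|s-s_0|\le\kappa s_0$. On this polydisc, $|X|$ and $|1-X|$ are within absolute constant factors of their values at the center.
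\end{lemma}
\begin{IEEEproof}
Write $X=(\zeta+\xi)/(1+\xi)$ with $\xi>0$. The identity
\[
(1-\zeta)^3-\Psi_\zeta(r)=(r-\zeta)^2(\zeta+2r-2\zeta r-r^2)/r^2
\]
turns the equation defining $X$ into
\[
s=S(\xi,\zeta)\triangleq\xi^2\,S_1/S_2,
\]
where
\begin{align*}
S_1&=3\zeta+2(1+\zeta)\xi+\xi^2,\\
S_2&=\zeta^2+2\zeta(1+\zeta)\xi+(1+\zeta+\zeta^2)\xi^2 .
\end{align*}
For $\xi>0$ and $0<\zeta<1$,
\[
\frac{\partial\log S}{\partial\log\xi}=\frac{2(1+\zeta)\xi+2\xi^2}{S_1}+\frac{2\zeta^2+2\zeta(1+\zeta)\xi}{S_2}\ge\frac25 .
\]
Indeed, the first term is at least $2/5$ if $\xi\ge\zeta$, and the second is at least $1/2$ if $\xi\le\zeta$.

Let $S(\xi_0,\zeta_0)=s_0$, and put
\[
\Lambda(u_1,u_2)=\log\big[S(\xi_0e^{u_1},\zeta_0e^{u_2})/s_0\big].
\]
The polynomials $\xi^2S_1$ and $S_2$ have positive coefficients and degree four. For complex $|u_1|,|u_2|\le1/20$, each of their monomials, and hence each polynomial, has relative change at most $e^{1/5}-1<1/4$. So $\Lambda$ is holomorphic and bounded by an absolute constant on this polydisc. By Cauchy's estimates, near the origin
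\[
\Lambda=\Lambda_1u_1+O(|u_1|^2+|u_2|),\qquad\Lambda_1\ge2/5,
\]
with absolute constants.

Choose a small absolute constant $\varepsilon_0>0$. For $|u_2|,|u_3|\le\varepsilon_0^2$, Rouch\'e's theorem shows that $\Lambda(u_1,u_2)=u_3$ has exactly one root in $|u_1|<\varepsilon_0$, counted with multiplicity. This root is holomorphic in $(u_2,u_3)$, and it is real when they are real. Taking $u_3=\log(s/s_0)$ and $\kappa$ small, we obtain an extension of $\xi$ with $|\xi-\xi_0|\le\xi_0/2$. The bounds follow from $X=(\zeta+\xi)/(1+\xi)$ and $1-X=(1-\zeta)/(1+\xi)$.
\end{IEEEproof}

All implied constants below are absolute. For $a\in[0,1]$, the numbers $v$, $c$ and $c-b$ lie between $2^{-O(L)}$ and $2^{O(L)}$. Also $\Poff^*\ge E(A_0)\ge2^{-O(L)}$. The algorithm always keeps the popular policy as a candidate, so we may assume that this policy is not optimal.

\emph{Step 1: parameters.} Let $\q^*$ be as in Proposition~\ref{p:form}, with exactly $J$ entries equal to one. It has at least two fractional entries, so $I=\{J+1,\dots,K-1\}$ is nonempty. For $z=(\zeta,s,a,x)$ with $a,x\in[0,1]$, and for $f\in I$, put
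\[
s_f=(1+s)\frac{p_f}{p_{K-1}}-1,\qquad X_f=X(\zeta,s_f).
\]
Compute $c$ and $v$ from $a$. Define $\q(z)$ by $q_f=1$ for $f\le J$, $q_f=(c-b)/(1-X_f)-c$ for $f\in I$, $q_K=x$, and $q_f=0$ for $f>K$. The entries indexed by $I$ are non-increasing and exceed $-b$.

By Proposition~\ref{p:form}, $\q^*=\q(z^*)$, where $a$ is the activity of $\q^*$ and $1+s=(1-\zeta)^3p_{K-1}/\nu$. At this point $\zeta^3<1/4$. Also $\mu\ge r(0)\theta(1)\ge2^{-O(L)}$ by \eqref{eq:A0}. Since $\Psi_\zeta(r)\ge(1-r)^2(1-\zeta)$ for $r\ge\zeta$, we have $1+s\le(1-r(1))^{-2}$. Hence it suffices to search
\begin{equation}
2^{-L_1}\le\zeta\le2/3,\qquad0\le s\le2^{L_1}, \label{eq:range}
\end{equation}
for some $L_1=O(L)$. On this range, $X_f\ge\zeta$ and $(1-X_f)^2\ge(1-\zeta)^3/(1+s_f)$. So $X_f$ and $1-X_f$ are at least $2^{-O(L)}$.

We need five functions of $z$: the memory $U=\sum_fq_f(z)$, the load $A(\q(z))$, the entries $q_{J+1}(z)$ and $q_{K-1}(z)$, and
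\[
G=\sum_fp_fq_f(z)/D(q_f(z),a).
\]
For $f\in I$,
\[
\frac{q_f}{c+q_f}=\frac{cX_f-b}{c-b},\qquad\frac{q_f}{b+q_f}=\frac{c-b/X_f}{c-b}.
\]
So the five functions are affine combinations of $H_J$, $H_{K-1}$ and
\begin{equation}
\begin{gathered}
\sum_{f\in I}p_fX_f,\quad\sum_{f\in I}\frac{p_f}{X_f},\quad\sum_{f\in I}\frac1{1-X_f},\\
\frac1{1-X_{J+1}},\quad\frac1{1-X_{K-1}}.
\end{gathered}\label{eq:sums}
\end{equation}
The coefficients are rational functions of $(a,x)$ of bounded degree, with positive denominators and magnitude at most $2^{O(L)}$. The functions \eqref{eq:sums} depend only on $(\zeta,s)$.

\emph{Step 2: polynomial approximation.} Let $\tau=2^{-L_2}$, where $L_2=O(L)$ is chosen in Step~4. On $[\zeta,1]$ we have $-\Psi'_\zeta(r)\ge2(1-r)(r-\zeta)$. Integration gives
\[
|R_\zeta(y)-R_\zeta(y')|\le(3|y-y'|)^{1/3}.
\]
Hence there is $s_{\min}=2^{-O(L)}$ such that replacing $s$ by $\max\{s,s_{\min}\}$ changes each of the five functions by at most $\tau/2$.

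Cover the part of \eqref{eq:range} with $s\ge s_{\min}$ by $O(L^2)$ boxes
\[
[(1-\kappa/64)\zeta_0,\zeta_0]\times[(1-\kappa/64)s_0,s_0],
\]
with corners $(\zeta_0,s_0)$ in that part. Since $s_f$ is affine in $s$ with nonnegative coefficients, its relative change is at most that of $s$, also for complex $s$. By Lemma~\ref{l:chart}, the functions \eqref{eq:sums} are holomorphic and bounded by $2^{O(L)}$ on the polydisc of radii $\kappa\zeta_0$ and $\kappa s_0$ about $(\zeta_0,s_0)$. Their Taylor polynomials of degree $m$ in each variable therefore have error at most $2^{O(L)}64^{-m}$ on the box.

Interpolate each function on the equispaced $(m+1)\times(m+1)$ grid of the box. In one variable, the $i$th Lagrange basis polynomial is bounded by $\binom mi$, so the interpolation operator on the box has norm at most $4^m$. The interpolation error is thus at most $2^{O(L)}16^{-m}$.

Take $m=O(L)$ large enough. Compute the node values by bisection, and the sums $H_J$ and $H_{K-1}$, to sufficiently many bits; $O(L)$ bits are enough. We obtain rational functions $\tilde U$, $\tilde A$, $\tilde q_{J+1}$, $\tilde q_{K-1}$ and $\tilde G$ that are within $\tau/2$ of the five functions. Their degrees and coefficient lengths are $L^{O(1)}$.

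\emph{Step 3: small programs.} For each pair $(J,K)$ with $0\le J<N_c$ and $J+2\le K\le N_f$, and for each box, maximize $\tilde G$ over $(\zeta,s)$ in the box and $a,x,A'\in[0,1]$, subject to
\begin{gather*}
(1-a)^2(1+\rho A'/3.5)^7=1,\qquad\tilde A\le A'+\tau,\\
\tilde U\le N_c+\tau,\quad\tilde q_{J+1}\le1+\tau,\quad\tilde q_{K-1}\ge-\tau .
\end{gather*}
The first constraint says that $a=\phi(A')$. Each program has five variables. After clearing denominators, bisection with the decision procedure finds its value within $\tau$, or detects infeasibility, in time $L^{O(1)}$.

The point $z^*$, with $s$ raised to $s_{\min}$ if necessary and with $A'=A(\q^*)$, is feasible for one of these programs. Its value there is at least $\Poff^*-\tau$. So we find a program and a level of at least $\Poff^*-2\tau$ that is reached by some feasible point. Further bisection on the coordinates locates such a point $z$ to $O(L)$ bits. By Cauchy's estimates, $\q(\cdot)$ is $2^{O(L)}$-Lipschitz on the domain of the program, so we can compute each entry of $\q(z)$ within $\tau$.

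\emph{Step 4: rounding.} All entries of $\q(z)$ lie in $[-2\tau,1+2\tau]$, and their sum is at most $N_c+2\tau$. Clip the computed entries to $[0,1]$, and scale them down if their sum exceeds $N_c$. This gives a feasible $\hat\q$ within $O(N_f\tau)$ of $\q(z)$ in every coordinate.

If $2\tau\le b/2$, then $\phi$ and the summands of $A$ and $G$ are $2^{O(L)}$-Lipschitz on the relevant ranges, with constants independent of $\tau$. Hence $\phi(A(\hat\q))\le a+2^{O(L)}\tau$. Since $D(x,a)$ increases with $a$ for $x\in[0,1]$,
\[
\Poff(\hat\q)\ge G(z)-2^{O(L)}\tau\ge\Poff^*-2^{O(L)}\tau .
\]
A large enough $L_2=O(L)$ makes the last error at most $\epsilon\Poff^*$.

\emph{Cost.} For each $K$ there are $L^{O(1)}$ grid nodes. At each node, the values $X_f$ do not depend on $J$, so one pass over the files gives \eqref{eq:sums} for all $J$. This takes $N_f^2L^{O(1)}$ bit operations in total. The $O(N_cN_fL^2)$ programs fit within the same bound.

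\section{Proof of Proposition \ref{p:hard}}
Take $b=1$, $\C_1=2$, $\C_2=13/2$, $\C_3=-1/2$ and $\phi(A)=[4A-1]_0^1$. The load is at most $1/2$. The bound \eqref{eq:env} does not use concavity, and here it satisfies $E(A)\le\frac16-\frac29|A-\frac14|$. Moreover, $c\in[2,17]$ and
\[
E(A)-\Poff(\q)=\sum_f\frac{p_fq_f(1-q_f)(c-1)}{v(1+q_f)(c+1)(c+q_f)}.
\]
So there is an absolute constant $\kappa_1>0$ with
\begin{equation}
\tfrac16-\Poff(\q)\ge\kappa_1\Big(|A-\tfrac14|+2\sum_fp_fq_f(1-q_f)\Big). \label{eq:hard}
\end{equation}

The NP-complete problem \textsc{Partition} \cite{Karp} asks whether positive integers $n_1\ge\dots\ge n_{N_f}$ with sum $V$ have a subset with sum $V/2$. Put $p_f=n_f/V$ and $N_c=N_f-1$. If such a subset exists, caching exactly its files gives $\Poff=1/6$.

Otherwise, every $0$--$1$ vector has a load that differs from $1/4$ by at least $1/(4V)$. Rounding any $\q$ to the nearest $0$--$1$ vector changes its load by at most $2\sum_fp_fq_f(1-q_f)$. Then \eqref{eq:hard} gives $\Poff^*\le1/6-\kappa_1/(4V)$. An accuracy of $O(\log V)$ bits separates the two cases.

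\section{Proof of Proposition \ref{p:gap}}
The constants $\C_1/b$, $\C_2$ and $\C_3$ are fixed. We write $\asymp$ for equality up to constant factors. For the Zipf law, $H_m\asymp(m/N_f)^{1-\delta}$ and $p_m\asymp H_m/m$. Put $\sigma=(1-\delta)/(2-\delta)$ and $m=\lceil N_cn^\sigma\rceil\le N_f$. Since $(1-\sigma)(1-\delta)=\sigma$,
\[
H_m\asymp N_c/m\asymp n^{-\sigma},\qquad p_mN_c\asymp n^{-2\sigma}.
\]
We use $\phi(1)A\le\phi(A)\le\rho A$ and $D(x,a)\ge b+x+Za$. The latter implies $\Poff\le A$.

\emph{The optimum.} Consider any $b$ and any feasible $\q\ne\mathbf 0$. The first $m$ files contribute at most $H_m$. For the others, use $D\ge Z\phi(1)A\ge Z\phi(1)\Poff$. This gives
\[
\Poff\le H_m+\frac{p_mN_c}{Z\phi(1)\Poff},
\]
and hence $\Poff^*=O(n^{-\sigma})$ for every $b$.

Now let $b\le1/n$, and cache each of the first $m$ files with probability $N_c/m$. The load is at most $H_m$, so $D\le\C_1+N_c/m+\C_2\rho H_m=O(n^{-\sigma})$. Therefore $\Poff^*\ge H_mN_c/(mD)=\Omega(n^{-\sigma})$.

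\emph{The lower-bound policy.} Comparing $\underline\q$ with the popular policy in the objective that defines it gives, for every $b$,
\begin{equation}
\Poff(\underline\q)\ge\sum_f\frac{p_f\underline q_f}{D(\underline q_f,\bar a)}\ge\frac{H_{N_c}}{\C_1+1+Z}. \label{eq:lblow}
\end{equation}
Let $b\le1/n$. Uniform caching then has load at least $1/2$, so $\bar c\ge\C_2\phi(1/2)$. If $\delta=0$, then $\underline\q$ is uniform and $\Poff(\underline\q)\le1/(nZ\phi(1/2))$.

If $\delta>0$, let $K'$ be the last file with $\underline q_{K'}>0$. By \eqref{eq:lb}, $\beta\sqrt{p_{K'}}>\bar c$. So every $f\le K'/2$ has
\[
\underline q_f\ge\min\{1,(2^{\delta/2}-1)\bar c\}=\Omega(1).
\]
The cache constraint gives $K'=O(N_c)$, and thus $\Poff(\underline\q)\le H_{K'}=O(n^{-(1-\delta)})$. Together with \eqref{eq:lblow}, this proves \eqref{eq:rates}.

\emph{The ratio.} For $b\le1$, the bound $\Poff^*=O(n^{-\sigma})$ and \eqref{eq:lblow} show that the ratio is $O(n^{1-\delta-\sigma})$. By \eqref{eq:rates}, this order is attained when $b\le1/n$. For $b>1$, we have $\Poff^*\le H_{N_c}/b$, so the ratio is $O(1)$ by \eqref{eq:lblow}. Since $1-\delta-\sigma=(1-\delta)^2/(2-\delta)$, \eqref{eq:gap} follows.

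\begin{thebibliography}{99}
\bibitem{femto} K.~Shanmugam, N.~Golrezaei, A.~G. Dimakis, A.~F. Molisch, and G.~Caire, ``FemtoCaching: Wireless content delivery through distributed caching helpers,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.
\bibitem{BG} B.~B{\l}aszczyszyn and A.~Giovanidis, ``Optimal geographic caching in cellular networks,'' in \emph{Proc. IEEE ICC}, 2015, arXiv:1409.7626.
\bibitem{Cui} Y.~Cui, D.~Jiang, and Y.~Wu, ``Analysis and optimization of caching and multicasting in large-scale cache-enabled wireless networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~15, no.~7, 2016.
\bibitem{Wen} J.~Wen, K.~Huang, S.~Yang, and V.~O.~K. Li, ``Cache-enabled heterogeneous cellular networks: Optimal tier-level content placement,'' \emph{IEEE Trans. Wireless Commun.}, 2017, arXiv:1612.05506.
\bibitem{DTX} W.~Wen, Y.~Cui, F.-C. Zheng, S.~Jin, and Y.~Jiang, ``Enhancing performance of random caching in large-scale heterogeneous wireless networks with random discontinuous transmission,'' arXiv:1802.03271, 2018.
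\bibitem{Chen} Y.~Chen, M.~Ding, J.~Li, Z.~Lin, G.~Mao, and L.~Hanzo, ``Probabilistic small-cell caching: Performance analysis and optimization,'' \emph{IEEE Trans. Veh. Technol.}, vol.~66, no.~5, 2017.
\bibitem{LY16} D.~Liu and C.~Yang, ``Optimal content placement for offloading in cache-enabled heterogeneous wireless networks,'' in \emph{Proc. IEEE GLOBECOM}, 2016, arXiv:1604.03280.
\bibitem{LY17} D.~Liu and C.~Yang, ``Caching policy toward maximal success probability and area spectral efficiency of cache-enabled HetNets,'' \emph{IEEE Trans. Commun.}, 2017, arXiv:1608.03749.
\bibitem{Ginsberg} W.~Ginsberg, ``The multiplant firm with increasing returns to scale,'' \emph{J. Econ. Theory}, vol.~9, 1974.
\bibitem{AG} S.~A\u{g}ral{\i} and J.~Geunes, ``Solving knapsack problems with S-curve return functions,'' \emph{Eur. J. Oper. Res.}, vol.~193, 2009.
\bibitem{Yomdin} Y.~Yomdin, ``Analytic reparametrization of semi-algebraic sets,'' \emph{J. Complexity}, vol.~24, 2008.
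\bibitem{Renegar} J.~Renegar, ``On the computational complexity and geometry of the first-order theory of the reals, Part I,'' \emph{J. Symbolic Comput.}, vol.~13, 1992.
\bibitem{Karp} R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972.
\end{thebibliography}
\end{document}
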